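# Randomisation Inference without Additivity: Confidence Intervals for Bipartite Experiments with Partial Assignment and Bounded Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bipartite experiment, one population (say, items) is randomised and another (say, customers) is measured. When only a fraction $q$ of the items is enrolled, effects can be estimated with the EARL estimator. Its known confidence intervals require linear responses, independent errors and a very sparse graph.

We replace these conditions with a single one: the influences of all items on any one customer sum to at most $L$. Responses may be non-additive and non-local, and they may interact with concurrent tests. For independent assignment with balanced arms and known $L$, we construct an interval that is valid at every sample size and on every graph. It covers the realised marginal effect, which equals the global average treatment effect (GATE) for local additive responses. Its width is governed by the observed randomisation variance and a correction $L^2d_{\mathcal R}/N$. Here $N$ is the number of customers and $d_{\mathcal R}$ is the largest item degree.

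For fixed $q$, the ordinary Wald interval is asymptotically exact if this correction is negligible and the randomisation variance satisfies stability and tail conditions. For local responses, both results extend to the expected marginal effect, and we exhibit graphs on which no valid interval for it avoids the correction. The proofs rest on a determinant bound that extends the exponential martingale identity to sums with no time ordering.

## 1 Introduction

A marketplace that tests a new pricing rule on items usually judges it by the behaviour of customers. It often enrols only some of the items, while the others take part in different tests. Kurennoy [12] introduced EARL for this setting, extending the ERL estimator of Harshaw et al. [8].

The uncertainty of these estimators is much less well understood than their bias. The intervals of [12] are asymptotic. They require a homogeneous linear response, independent errors, and the sparsity condition $d_{\mathcal R}^4d_{\mathcal A}^{10}=o(N)$ on the maximal degrees. None of the graphs in that paper's own study is close to this regime. Linearity is also doubtful, since customers substitute between items and their demand saturates. Harshaw et al. list weaker growth conditions and inference beyond linear responses as open problems.

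A scalable alternative is to redraw the assignment, keep the observed outcomes, and use the resulting *randomisation variance* in a Wald interval [21]. Kurennoy reports a flaw in the original justification of this procedure. He proves the validity of his own version only when neither treatment nor enrolment affects any expected outcome.

The difficulty is the following. EARL has the form $\sum_r X_rW_r$, where $X_r$ is the random state of item $r$ and $W_r$ is the rescaled total outcome of its customers. If each $W_r$ depended only on earlier items, this sum would be a martingale, and the randomisation variance would be its quadratic variation. Under interference, $W_r$ can depend on every item.

We show that the martingale theory survives, at a cost determined by the *cycles* of influence among items. In a bipartite experiment these cycles have small total weight, however many connections each customer has.

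Our contributions are as follows. They assume balanced arms and total influence at most $L$.

- **Finite-sample inference on every graph.** Theorem 1 is a self-normalised exponential inequality for EARL that needs neither additivity nor locality. Given $L$, it yields an explicit interval for the realised marginal effect. For local responses it also yields an interval for the expected marginal effect and, given a bound on interactions, one for the GATE.
- **Validity of the randomisation Wald interval.** For fixed $q$, Theorem 2 gives a studentised central limit theorem with no null hypothesis. It requires the randomisation variance to dominate $L^2d_{\mathcal R}/N$ and to satisfy stability and tail conditions.
- **Lower bounds.** For every $q$, Theorem 3 gives graphs on which the expected marginal effect cannot be located more precisely than order $L\sqrt{d_{\mathcal R}/N}$, although the randomisation variance is $O(L^2/N)$. It also shows that the allowance for interactions in the GATE interval is necessary when customers have many connections.

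Section 2 discusses earlier work. Section 3 presents the setting and the inference results, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2 Related Literature

**Inference under interference.** Besides [8, 12, 21], Lu et al. [14] develop asymptotic inference for bipartite experiments. The Neyman Jackknife [17] gives variance estimates that are conservative in expectation when the exposure sets are known. Kandiros et al. [11] obtain Chebyshev and Wald intervals under a design tailored to the graph. Li and Wager [13] treat nonlinear anonymous responses on random graphs. Our estimands are bipartite versions of the assignment-conditional effect of [20] and the overall effect of [10]. For finite-sample intervals in classical randomised experiments, see [6, 19].

**Sums without a filtration.** In the martingale case, our two main theorems correspond to results of de la Peña [3] and McLeish [15]. For Gaussian variables, Ramer's formula [18] corrects the exponential martingale by a determinant. Üstünel and Zakai [22] derive normality from quasi-nilpotence of the derivative. These arguments use a change of variables that discrete assignments do not admit.

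Related discrete sums appear in the theory of stable learning algorithms [2]. A recent preprint [16], which we cite from memory, removes a logarithmic factor from the bound of [2]. As we recall, it also counts fixed points of a random map, so we claim no priority for that device. Those bounds use one influence constant for all pairs and a deterministic bound on the summands. Here we need arbitrary influence matrices, an observed variance with the exact constant, and a matching lower estimate.

**Other tools.** Lemma 1 is the continuous form of the count of recurrent sandpile configurations [4, 7]. The union bound over a geometric grid is standard [9].

## 3 Proposed Inference

### 3.1 Problem Setup and Notation

We follow the notation of [12]. There are $N$ analysis units $a\in\mathcal A$ and $M$ randomisation units $r\in\mathcal R$. Unit $a$ is connected to the set $\mathcal D(a)\subset\mathcal R$, and we write $a\sim r$ if $r\in\mathcal D(a)$. The maximal degrees on the two sides are $d_{\mathcal A}$ and $d_{\mathcal R}\ge1$.

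**A1.** *(Design)* The allocation indicators $S_r\sim\mathrm{Bernoulli}(q)$, $q\in(0,1]$, and the assignment indicators $Z_r\sim\mathrm{Bernoulli}(1/2)$ are jointly independent.

The *state* of unit $r$ is $X_r=S_r(2Z_r-1)$. It equals $1$ under treatment, $-1$ under control and $0$ if the unit is unassigned. When $q=1$ we omit the state $0$.

The observed outcome is $Y_a=y_a(\mathbf X)$, where $y_a$ is a fixed real function of the state vector. Noise independent of the design, including the assignments of concurrent tests, is handled by conditioning on it. It may have any distribution and any dependence across units.

Define

$$
W_r(\mathbf x)=\frac{2}{qN}\sum_{a\sim r}y_a(\mathbf x),\qquad
\hat\tau=\sum_rX_rW_r(\mathbf X),\qquad
\hat V=\sum_rS_rW_r(\mathbf X)^2 .
$$

Then $\hat\tau$ is the EARL estimator. The statistic $\hat V$ is its variance when $\mathbf Z$ is redrawn with the outcomes and the allocation held fixed. (The procedure of [12] redraws the allocation too.) Both statistics take one pass over the edges.

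### 3.2 Bounded Influence and the Estimands

The *influence* $c_{ar}$ is the largest change in $y_a$ that can be caused by changing the state of $r$ alone.

**A2.** *(Bounded influence)* There is $L>0$ such that $\sum_{r\in\mathcal R}c_{ar}\le L$ for every $a$.

This assumption restricts effect sizes, including those of the unassigned experience. It does not restrict outcome levels. Some statements also use the following condition.

**A3.** *(Locality)* Each $y_a$ depends only on the states in $\mathcal D(a)$.

**Example.** An additive response with values in $[0,1]$ satisfies A2 with $L=1$. A saturating response $f_a\bigl(\sum_rg_{ar}(x_r)\bigr)$, with $f_a$ 1-Lipschitz, satisfies A2 if the ranges of the functions $g_{ar}$ sum to at most $L$.

Now add feedback, so that each outcome also contains $\gamma\in(0,1)$ times a weighted average of the other outcomes. Locality fails, but A2 holds with $L/(1-\gamma)$.

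Let $\mathbf x^{r\to z}$ be $\mathbf x$ with its $r$-th coordinate set to $z$, and put $\Delta_ry_a(\mathbf x)=y_a(\mathbf x^{r\to1})-y_a(\mathbf x^{r\to-1})$. The *realised* and *expected marginal effects* are

$$
\Theta=\frac1N\sum_a\sum_{r\in\mathcal D(a)}\Delta_ry_a(\mathbf X),\qquad \theta=\mathrm E[\Theta]=\mathrm E[\hat\tau].
$$

Thus $\Theta$ adds up the effect of switching each connection from control to treatment, with all other units left in their actual states. It includes the unassigned connections. It does not include effects between unconnected pairs.

The global average treatment effect is $GATE=N^{-1}\sum_a\bigl(y_a(\mathbf 1)-y_a(-\mathbf 1)\bigr)$. Under A3, switching the connections one at a time shows that

$$
|\Theta-GATE|\le\eta:=\frac1N\sum_a\sum_{r\in\mathcal D(a)}\Bigl(\max_{\mathbf x}\Delta_ry_a-\min_{\mathbf x}\Delta_ry_a\Bigr). \tag{1}
$$

The *interaction index* $\eta$ vanishes for additive responses, however heterogeneous they are. Also, if $q=1$ and A3 holds, then $\theta=GATE$ for all responses of polynomial degree at most two.

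Two constants appear throughout:

$$
\omega=\frac{L^2d_{\mathcal R}}{N},\qquad \rho=\frac{L\,d_{\mathcal R}}{qN}.
$$

Neither involves $d_{\mathcal A}$ or $M$, and $\omega$ does not involve $q$.

### 3.3 Finite-Sample Inference

**Theorem 1.** *Let A1 and A2 hold. Then, on every graph and for every $|\lambda|<1/(50\rho)$,*

$$
\mathrm E\exp\left\{\lambda(\hat\tau-\Theta)-\frac{\lambda^2(\hat V+110\,\omega)}{2(1-50|\lambda|\rho)}\right\}\le1 .
$$

To obtain an interval, fix a guess $v_0>0$ of the variance before the experiment. For $\alpha\in(0,1)$ and $j\in\mathbb Z$, let $v_j=v_0e^j$ and $\ell_j=\log\bigl(5(1+|j|)^2/\alpha\bigr)$. Define

$$
h_\alpha(V)=\min_{j\in\mathbb Z}\left\{\sqrt{\frac{\ell_j}{2}}\left(\sqrt{v_j}+\frac{V+110\,\omega}{\sqrt{v_j}}\right)+50\rho\,\ell_j\right\}.
$$

**Corollary 1.** *Under A1 and A2, each of the following holds with probability at least $1-\alpha$:*

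- *(a) $|\hat\tau-\Theta|\le h_\alpha(\hat V)$;*
- *(b) $|\hat\tau-\theta|\le h_{\alpha/2}(\hat V)+\sqrt{2\omega\log(4/\alpha)}$, provided A3 holds;*
- *(c) $|\hat\tau-GATE|\le h_\alpha(\hat V)+\eta$, provided A3 holds.*

*Moreover, with $\ell=\log(5/\alpha)+2\log\bigl(\tfrac32+\bigl|\log\frac{\hat V+110\omega}{v_0}\bigr|\bigr)$,*

$$
h_\alpha(\hat V)\le1.04\sqrt{2\ell\,(\hat V+110\,\omega)}+50\rho\,\ell . \tag{2}
$$

A poor guess $v_0$ therefore costs only an iterated logarithm. When $\hat V$ dominates, (2) is within 4% of the Gaussian Chernoff bound at level $e^{-\ell}$.

Part (a) also applies to ordinary A/B tests, where each unit is connected only to itself and $d_{\mathcal R}=1$. There it gives an interval for the assignment-conditional effect of [20] under unknown, dense and nonlinear interference satisfying A2.

For binary outcomes, it is more natural to impose A2 on conditional means. The next statement covers this case with $\sigma=1/2$.

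**Corollary 2.** *Let A1 hold and let $Y_a=y_a(\mathbf X)+\varepsilon_a$, where the $y_a$ satisfy A2. Suppose that, given $\mathbf X$, the errors are independent, centred and sub-Gaussian with variance proxy $\sigma^2$. Compute $\hat\tau$ and $\hat V$ from the $Y_a$, and set*

$$
e_1=\frac{2\sigma}{qN}\sqrt{2d_{\mathcal A}d_{\mathcal R}\log\frac6\alpha},\qquad
e_2=\frac{2\sigma}{qN}\sqrt{2\sum_a\Bigl(\sum_{r\in\mathcal D(a)}X_r\Bigr)^2\log\frac6\alpha}.
$$

*Then $|\hat\tau-\Theta|\le h_{\alpha/2}\bigl((\hat V^{1/2}+e_1)^2\bigr)+e_2$ with probability at least $1-\alpha$.*

### 3.4 Randomisation Inference

We next consider the Wald interval $\hat\tau\pm z_{1-\alpha/2}\hat V^{1/2}$, which can be computed without knowing $L$.

**Theorem 2.** *Consider a sequence of experiments satisfying A1 and A2, with $q$ fixed. Suppose there are constants $\bar v_N>0$ such that*

- *(i) $\omega=o(\bar v_N)$;*
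- *(ii) $\hat V/\bar v_N\to1$ and $\max_rS_rW_r(\mathbf X)^2/\bar v_N\to0$ in probability;*
- *(iii) $\limsup_N\mathrm E\exp(s\hat V/\bar v_N)<\infty$ for some $s>0$.*

*Then*

$$
(\hat\tau-\Theta)/\hat V^{1/2}\stackrel{d}{\to}\mathcal N(0,1).
$$

*Under A3, the same holds with $\theta$ in place of $\Theta$.*

*Conditions (i)–(iii) hold with $\bar v_N=\mathrm E\hat V$ if A3 holds, $|y_a|\le B$ for all $a$, and*

$$
\frac{L^2d_{\mathcal R}}{N}+\frac{(B^2+L^2d_{\mathcal A})\,d_{\mathcal R}^2}{N^2}=o(\mathrm E\hat V). \tag{3}
$$

For example, take a biregular graph, local outcomes in $[1,2]$, and fixed $L$. Then $\mathrm E\hat V\ge4d_{\mathcal A}d_{\mathcal R}/(qN)$, so (3) holds whenever $d_{\mathcal A}\to\infty$ and $d_{\mathcal R}=o(N)$.

Condition (i) cannot be weakened to $\omega=O(\bar v_N)$. Let $q=1$ and take $n$ disjoint complete blocks, each with a fixed number $d\ge3$ of units on either side. In block $k$, let $y_a=LG_k/(2d)$, where $G_k$ is the sum of the states in that block. Then

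$$
\Theta=L,\qquad \hat\tau=\frac{L}{n}\sum_k\frac{G_k^2}{d},\qquad \hat V=\frac Ln\,\hat\tau .
$$

Conditions (ii) and (iii) hold with $\bar v_N=\omega=L^2/n$, but the limit is $\mathcal N(0,2-2/d)$. Sparsity alone therefore does not justify the interval.

The principle behind both theorems is easiest to state for fair signs.

**Proposition 1.** *Let $\mathbf z$ be uniform on $\{-1,1\}^m$, and let $w_r(\mathbf z)$ be real functions. Suppose that flipping $z_s$ changes $w_r$ by at most $K_{rs}/2$, where $K$ has zero diagonal and row sums less than $1$. Put $\Lambda=1/\det(I-K)$. Then*

$$
1-\Lambda(\Lambda-1)\le\mathrm E\exp\sum_r\bigl(z_rw_r-\log\cosh w_r\bigr)\le\Lambda .
$$

If $K$ is triangular, then $\Lambda=1$ and we recover the exponential martingale identity. In general $\log\Lambda=\sum_{k\ge2}\operatorname{tr}(K^k)/k$, so only cycles contribute.

## 4 Lower Bounds

The terms $\sqrt\omega$ and $\eta$ in Corollary 1(b,c) are not estimated from the data. The next theorem shows that, in general, they cannot be dropped. It applies to arbitrary confidence intervals, whether or not they are based on EARL.

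**Theorem 3.** *Let A1 hold, and let $L>0$ and $\alpha\le1/20$.*

*(a) For every $q\in(0,1]$ and all integers $n\ge d\ge1$, there is a graph with $N=nd$ and $d_{\mathcal R}=d$ with the following property. Suppose an interval $I$ covers $\theta$ with probability at least $1-\alpha$ for all outcomes satisfying A2 and A3. Then, for some such outcomes,*

$$
\mathrm E\hat V\le10\,\omega/d_{\mathcal R}\qquad\text{and}\qquad \mathrm E|I|\ge\sqrt\omega/400 .
$$

*If $q=1$, these outcomes are additive, and it suffices that $I$ covers the GATE for the responses of degree at most two that satisfy A2 and A3.*

*(b) Let every analysis unit have at least $d$ connections, and let $0<\eta_0\le L$. Suppose $I$ covers the GATE with probability at least $1-\alpha$ whenever A2 and A3 hold and $\eta\le\eta_0$. If all outcomes are zero, then $|I|\ge\eta_0/4$ with probability at least $1-2\alpha-Ne^{-d/8}$.*

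By part (a), guarding against pairwise interactions can make an interval longer than the randomisation standard error by a factor of order $\sqrt{d_{\mathcal R}}$. This happens even when no interaction is present.

## 5 Conclusion

Under bounded influence, the randomisation variance of EARL supports inference on every graph, without additivity. The main correction has order $L^2d_{\mathcal R}/N$. It does not grow as the allocation rate falls, and for the expected marginal effect its order cannot be improved in general.

The results have limitations. The finite-sample interval needs a known $L$, its numerical constants are not optimised, and the arms must be balanced. Unlike the linear-model theory of [12], our asymptotic result requires $\omega$ to be negligible. We do not know whether condition (iii) of Theorem 2 can be removed, or whether the correction $\omega$ is also of optimal order for the realised effect $\Theta$.

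## A Proofs and Auxiliary Statements

We write $[t]$ for the projection of $t$ onto $[-1,1]$. For a non-negative matrix $H$ with row sums less than $1$, we use the expansion $-\log\det(I-H)=\sum_{k\ge1}\operatorname{tr}(H^k)/k$.

Let $W_r^\pm(\mathbf x)=W_r(\mathbf x^{r\to\pm1})$, and put

$$
\bar W_r=\tfrac12(W_r^++W_r^-),\qquad D_r=\tfrac12(W_r^+-W_r^-).
$$

These functions do not depend on $x_r$. By the definitions and A2,

$$
X_rW_r=X_r\bar W_r+S_rD_r,\qquad\Theta=q\sum_rD_r,\qquad|D_r|\le\rho,\qquad\sum_r|D_r|\le L/q. \tag{4}
$$

Let $C_{rs}=(qN)^{-1}\sum_{a\sim r}c_{as}$ for $s\ne r$, and let $C_{rr}=0$. Changing $x_s$ changes $W_r^\pm$ by at most $2C_{rs}$. The row sums of $C$ are at most $\rho$. Moreover,

$$
\operatorname{tr}(C^k)\le(L/q)\,\rho^{k-1}=\omega\rho^{k-2}/q^2,\qquad k\ge2. \tag{5}
$$

To see this, let $\mathbf A$ be the $N\times M$ incidence matrix of the graph and let $\mathbf c=(c_{ar})$. Then $C\le\mathbf A^\top\mathbf c/(qN)$ entrywise. The matrix $\mathbf c\mathbf A^\top$ has entries at most $L$ and row sums at most $Ld_{\mathcal R}$. Hence

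$$
\operatorname{tr}\bigl((\mathbf A^\top\mathbf c)^k\bigr)=\operatorname{tr}\bigl((\mathbf c\mathbf A^\top)^k\bigr)\le NL(Ld_{\mathcal R})^{k-1},
$$

which gives (5).

### A.1 Fixed Points of Random Maps

Let $H$ be a non-negative $m\times m$ matrix. Call a non-empty set $T$ of indices *self-sustaining* for a vector $\xi$ if $\xi_r\le\sum_{s\in T}H_{rs}$ for all $r\in T$.

**Lemma 1.** *If the row sums of $H$ are less than $1$ and $\xi$ is uniform on $[0,1]^m$, then the probability that no set is self-sustaining equals $\det(I-H)$.*

*Proof.* Let $h_r$ be the row sums of $H$. For $t_r\ge h_r$, let $f(t)$ be the volume of the set of $\xi\in\prod_r[0,t_r]$ that have no self-sustaining set. We show by induction on $m$ that $f(t)=\det(\operatorname{diag}(t)-H)$. The case $m=1$ is immediate.

An index with $\xi_r>h_r$ belongs to no self-sustaining set. Hence $f$ is affine in $t_r$, and its slope is the corresponding volume with index $r$ deleted. By induction, this slope is the $(r,r)$ cofactor, which is also the slope of the determinant.

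At $t=h$ both sides vanish, because the full index set is self-sustaining and $(\operatorname{diag}(h)-H)\mathbf 1=0$. The two sides therefore agree for all $t\ge h$. Take $t=\mathbf 1$. ∎

In the next lemma, $C$ may be any non-negative matrix. Write $\operatorname{dist}_r(\mathbf x,\mathbf x')=\sum_{s:\,x_s\ne x_s'}C_{rs}$.

**Lemma 2.** *Let $\Sigma$ be finite and let $F_1,\dots,F_m\colon\Sigma^m\to\Sigma$ be independent random maps. Suppose that, for all $\mathbf x$, $r$ and $t\ge0$, the event $F_r(\mathbf x)=x_r$ has positive probability and*

$$
\Pr\bigl\{\exists\,\mathbf x':\ \operatorname{dist}_r(\mathbf x,\mathbf x')\le t,\ F_r(\mathbf x')\ne x_r\ \big|\ F_r(\mathbf x)=x_r\bigr\}\le b_r(\mathbf x)\,t,
$$

*where $b_r(\mathbf x)>0$. If every matrix $H(\mathbf x)=\operatorname{diag}(b(\mathbf x))\,C$ has row sums less than $1$, then*

$$
\sum_{\mathbf x}\Pr\{F(\mathbf x)=\mathbf x\}\,\det\bigl(I-H(\mathbf x)\bigr)\le1 .
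$$

*Proof.* Fix $\mathbf x$ and condition on $F(\mathbf x)=\mathbf x$. Define

$$
\xi_r=b_r(\mathbf x)\min\{\operatorname{dist}_r(\mathbf x,\mathbf x'):F_r(\mathbf x')\ne x_r\},
$$

with $\min\emptyset=\infty$. These variables are conditionally independent. By hypothesis, each stochastically dominates a uniform variable on $[0,1]$.

If $\mathbf x'$ is another fixed point, then $\{r:x_r'\ne x_r\}$ is self-sustaining for $\xi$ and $H(\mathbf x)$. The absence of self-sustaining sets is an increasing event in $\xi$. By Lemma 1, $\mathbf x$ is therefore the only fixed point with conditional probability at least $\det(I-H(\mathbf x))$.

The events "$\mathbf x$ is the only fixed point" are disjoint, so their probabilities sum to at most $1$. ∎

We check the hypothesis of Lemma 2 with the following observation.

**(∗)** Let $J(\mathbf x)\subset[0,1]$ be intervals that all start at $0$ or all end at $1$. Suppose that $\log|J|$ is $b$-Lipschitz for $\operatorname{dist}_r$. Then a uniform point of $J(\mathbf x)$ lies outside some $J(\mathbf x')$ with $\operatorname{dist}_r(\mathbf x,\mathbf x')\le t$ with probability at most $1-e^{-bt}\le bt$.

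*Proof of Proposition 1.* Consider positive probability distributions $P_r(\cdot\mid\mathbf z)$ on $\{-1,1\}$. Call them *$K$-regular* if flipping $z_s$ changes each of $\log P_r(\pm1\mid\mathbf z)$ by at most $K_{rs}$. Put

$$
\mathcal Z=\sum_{\mathbf z}\prod_rP_r(z_r\mid\mathbf z).
$$

The choice $P_r(\pm1\mid\mathbf z)=(1\pm\tanh w_r)/2$ is $K$-regular, since $\log(1\pm\tanh w)$ is 2-Lipschitz. For this choice, $\mathcal Z$ is the expectation in the proposition.

*Step 1: upper bound.* Let $\xi_r$ be independent uniform variables, and set $F_r(\mathbf z)=1$ exactly when $\xi_r\le p_r(\mathbf z):=P_r(1\mid\mathbf z)$. By (∗), Lemma 2 applies with $C=K$ and $b_r=1$. Hence $\mathcal Z\le\Lambda$ for every $K$-regular family.

*Step 2: lower bound.* Extend the functions $P_r(\pm1\mid\cdot)$ multilinearly to $[-1,1]^m$. Then $|\partial_sp_r|\le K_{rs}/2$.

For each $\xi\in[0,1]^m$, Brouwer's theorem gives a fixed point of $\mathbf z\mapsto([z_r+p_r(\mathbf z)-\xi_r])_r$. Let $T=\{r:|z_r|<1\}$ at this point. Then

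- $\xi_r=p_r(\mathbf z)$ for $r\in T$;
- $\xi_r\le p_r(\mathbf z)$ if $z_r=1$;
- $\xi_r\ge p_r(\mathbf z)$ if $z_r=-1$.

Fix $T$ and the signs $\mathbf z_{T^c}$. The vectors $\xi$ that arise in this way lie in the image of the map

$$
(\mathbf z_T,\xi_{T^c})\mapsto(p_T(\mathbf z),\xi_{T^c}),
$$

where each $\xi_r$ with $r\notin T$ ranges over an interval of length $P_r(z_r\mid\mathbf z)$. The Jacobian determinant is at most $2^{-|T|}\operatorname{per}(K_T)$ in absolute value. Here $K_T$ is the principal submatrix and $\operatorname{per}$ is the permanent. The image therefore has volume at most

$$
2^{-|T|}\operatorname{per}(K_T)\int_{(-1,1)^T}\prod_{r\notin T}P_r(z_r\mid\mathbf z)\,d\mathbf z_T .
$$

For fixed $\mathbf z_T$, the remaining distributions are $K_{T^c}$-regular, because averaging preserves regularity. By Step 1, the sum of the integrand over $\mathbf z_{T^c}$ is at most $1/\det(I-K_{T^c})\le\Lambda$. The images cover $[0,1]^m$, so

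$$
1\le\mathcal Z+\Lambda\sum_{T\ne\emptyset}\operatorname{per}(K_T).
$$

Finally, $\sum_T\operatorname{per}(K_T)$ is the total weight of all collections of disjoint cycles, the empty collection included. It is at most $\exp\sum_k\operatorname{tr}(K^k)/k=\Lambda$. Thus $\mathcal Z\ge1-\Lambda(\Lambda-1)$. ∎

### A.2 The Exponential Inequality

**Lemma 3.** *Let $0<\delta\le1/40$ and $\kappa=\frac12+2\delta$. For $|u|\le\delta$ and $w\in\mathbb R$, put*

$$
\pi=\frac{q(1+u)}{1+qu},\qquad \mu=\tanh\bigl([(1-2\kappa u)w]\bigr).
$$

*(a) If $z=\pm1$ and $t=u+zw$, then $e^{t-\kappa t^2}\le(1+u)(1+z\mu)$.*

*(b) For the $\ell_1$ distance in $(u,w)$, the functions $\log\pi$ and $\log(1\pm\mu)$ are Lipschitz with constants $1.1$ and $2.1$. If $q<1$, then $\log(1-\pi)$ is Lipschitz with constant $1.05q$.*

*Proof.* (a) Let $w'=(1-2\kappa u)w$. Since $2\kappa\le1.1$, we have $(1+2\kappa\delta)^2\le1+4\delta=2\kappa$. Hence $\kappa w^2\ge w'^2/2$, and

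$$
t-\kappa t^2=(u-\kappa u^2)+zw'-\kappa w^2\le(u-\kappa u^2)+(zw'-w'^2/2).
$$

For the first bracket, use $\log(1+u)\ge u-u^2/(2(1-\delta))\ge u-\kappa u^2$. The second bracket does not decrease when $w'$ is replaced by $[w']$. Now apply $e^{s-s^2/2}\le e^s/\cosh s=1+\tanh s$ at $s=z[w']$.

(b) The derivatives of $\log\pi$ and $\log(1-\pi)$ in $u$ are at most $(1-\delta)^{-2}$ and $q/(1-\delta)$ in absolute value.

Where $|w'|\le1$, the partial derivatives of $w'$ are bounded by $1+2\kappa\delta$ and $2\kappa/(1-2\kappa\delta)$. Both numbers are below $1.14$, so $[w']$ is $1.14$-Lipschitz. On $[-1,1]$, the functions $\log(1\pm\tanh s)$ are $1.77$-Lipschitz. The product of these constants is below $2.1$. ∎

*Proof of Theorem 1.* We may assume $\lambda\ne0$. Put

$$
\epsilon=|\lambda|\rho<\tfrac1{50},\qquad\beta=10\epsilon,\qquad\nu=\frac{\lambda}{1-\beta},\qquad\delta=|\nu|\rho\le1.25\,\epsilon<\tfrac1{40}.
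$$

*Step 1: a random map.* Apply Lemma 3 with $u_r=\nu D_r(\mathbf x)$ and $w_r=\nu\bar W_r(\mathbf x)$, obtaining $\pi_r(\mathbf x)$ and $\mu_r(\mathbf x)$. Take independent uniform variables $\xi_r,\xi_r'$, and set

$$
F_r(\mathbf x)=\begin{cases}0,&\xi_r>\pi_r(\mathbf x),\\ 1,&\xi_r\le\pi_r(\mathbf x)\ \text{and}\ \xi_r'\le(1+\mu_r(\mathbf x))/2,\\ -1,&\text{otherwise.}\end{cases}
$$

By Lemma 3(a), relations (4) and the inequality $1+qu_r\le e^{qu_r}$,

$$
\frac{\Pr\{F(\mathbf x)=\mathbf x\}}{\Pr\{\mathbf X=\mathbf x\}}
=\prod_r\frac{\bigl((1+u_r)(1+x_r\mu_r)\bigr)^{|x_r|}}{1+qu_r}
\ge\exp\{\nu(\hat\tau-\Theta)-\kappa\nu^2\hat V\},
$$

where the right-hand side is evaluated at $\mathbf x$.

Since $w_r\pm u_r=\nu W_r^\pm$, replacing $\mathbf x$ by $\mathbf x'$ moves $(u_r,w_r)$ by at most $2|\nu|\operatorname{dist}_r(\mathbf x,\mathbf x')$ in the $\ell_1$ distance. Apply (∗) and Lemma 3(b) to both $\xi_r$ and $\xi_r'$ if $x_r\ne0$, and to $\xi_r$ alone if $x_r=0$. The hypothesis of Lemma 2 then holds with

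$$
b_r=6.4|\nu|\quad\text{if }x_r\ne0,\qquad b_r=2.1\,q|\nu|\quad\text{if }x_r=0 .
$$

The matrix $H=\operatorname{diag}(b)C$ depends only on the allocation, and its row sums are at most $\gamma:=6.4\delta\le0.16$. Put

$$
\Psi(\mathbf S)=-\log\det(I-H)=\sum_{k\ge2}\operatorname{tr}(H^k)/k .
$$

Lemma 2 gives

$$
\mathrm E\exp\{\nu(\hat\tau-\Theta)-\kappa\nu^2\hat V-\Psi(\mathbf S)\}\le1. \tag{6}
$$

*Step 2: the determinant.* Changing $S_r$ from $0$ to $1$ cannot decrease $\Psi$. The increase is at most the effect of replacing a zero $r$-th row of $H$ by the new one. By Cramer's rule, that effect equals

$$
\log\bigl((I-H)^{-1}\bigr)_{rr}\le\frac{\gamma^2}{1-\gamma}\le49\delta^2\le77\epsilon^2 .
$$

For $0\le s\le1/\beta$, let $\mathrm E_s$ denote expectation under the law of $\mathbf S$ tilted by $e^{s\Psi}$. Under this law, given all other indicators, $S_r=1$ has probability at most $qe^{7.7\epsilon}\le1.17q$. The conditional mean of $b_r$ is thus at most $9.6q|\nu|$. Consequently,

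$$
\mathrm E_s[b_rb_{r'}]\le(9.6\,q\nu)^2\qquad\text{for }r\ne r'.
$$

Since $C$ has zero diagonal, every closed walk contributing to $\operatorname{tr}(H^k)$ starts with two distinct indices. Bounding its other factors $b_r$ by $6.4|\nu|$ and using (5), we obtain

$$
\mathrm E_s\Psi\le\sum_{k\ge2}\frac{9.6^2\,\nu^2\omega\,\gamma^{k-2}}{k}\le55\nu^2\omega .
$$

The derivative of $\log\mathrm Ee^{s\Psi}$ in $s$ is $\mathrm E_s\Psi$. Therefore

$$
\log\mathrm Ee^{s\Psi}\le55s\nu^2\omega,\qquad0\le s\le1/\beta. \tag{7}
$$

*Step 3: conclusion.* Combine (6) and (7), with $s=(1-\beta)/\beta$, by Hölder's inequality with weights $1-\beta$ and $\beta$. This gives

$$
\mathrm E\exp\left\{\lambda(\hat\tau-\Theta)-\frac{\lambda^2(2\kappa\hat V+110\,\omega)}{2(1-\beta)}\right\}\le1 .
$$

It remains to note that $1\le2\kappa\le1+5\epsilon$ and $(1+5\epsilon)/(1-10\epsilon)\le1/(1-50\epsilon)$. ∎

### A.3 Confidence Intervals

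*Proof of Corollary 1.* Let $s_j=\sqrt{v_j/(2\ell_j)}$. Apply Theorem 1 and Markov's inequality with $\lambda=\pm1/(s_j+50\rho)$. Except with probability at most $2e^{-\ell_j}$,

$$
|\hat\tau-\Theta|\le\ell_j(s_j+50\rho)+\frac{\hat V+110\,\omega}{2s_j}.
$$

The right-hand side is the $j$-th term in the definition of $h_\alpha(\hat V)$. Since $\sum_j2e^{-\ell_j}=\frac{2\alpha}5(\frac{\pi^2}3-1)<\alpha$, part (a) follows.

To obtain (2), take $j$ nearest to $\log\bigl((\hat V+110\omega)/v_0\bigr)$ and use $\cosh(1/4)<1.04$. Part (c) follows from (a) and (1).

For (b), we use Finner's inequality [5]. It states that if non-negative functions $f_a$ depend on independent variables, and each variable enters at most $k$ of them, then $\mathrm E\prod_af_a\le\prod_a(\mathrm Ef_a^k)^{1/k}$.

Under A3, $\Theta$ is a sum of $N$ terms bounded by $L/N$ in absolute value, and each $X_r$ enters at most $d_{\mathcal R}$ of them. Finner's inequality and Hoeffding's lemma give

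$$
\mathrm Ee^{\lambda(\Theta-\theta)}\le e^{\lambda^2\omega/2},\qquad\lambda\in\mathbb R. \tag{8}
$$

Part (b) follows from (8) and part (a) by a union bound. ∎

*Proof of Corollary 2.* Let $\mathbf g(Y)$ be the vector with coordinates $(2/(qN))X_r\sum_{a\sim r}Y_a$, so that $\hat V=\|\mathbf g(Y)\|^2$. Condition on $\mathbf X$.

The errors contribute more than $e_2$ in absolute value to $\hat\tau$ with probability at most $\alpha/3$.

Let $\mathbf e$ be a unit vector in the direction of $\mathbf g(y)$. Then $\|\mathbf g(Y)\|\ge\|\mathbf g(y)\|+\langle\mathbf e,\mathbf g(\varepsilon)\rangle$. Since $\|\mathbf A\|^2\le d_{\mathcal A}d_{\mathcal R}$, the last term is below $-e_1$ with probability at most $\alpha/6$.

Now apply Corollary 1(a) to the functions $y_a$ at level $\alpha/2$, and use that $h_{\alpha/2}$ is increasing. ∎

### A.4 Asymptotic Normality

*Proof of Theorem 2.* Write $v=\bar v_N$, and put

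$$
\zeta=v^{-1/2}\sum_rX_r\bar W_r,\qquad \bar V=\sum_rS_r\bar W_r^2 .
$$

By (4), $\sum_rD_r^2\le\omega/q^2=o(v)$ at every state vector. Hence (ii) and (iii) also hold for $\bar V$ and $\bar W_r$, with a smaller $s$. Note also that $\rho^2\le\omega/q^2=o(v)$.

*Step 1: an approximate martingale identity.* For fixed $t$, let $\nu=t/\sqrt v$ and

$$
\mathcal E(t)=\exp\Bigl\{t\zeta-\sum_rS_r\log\cosh(\nu\bar W_r)\Bigr\}.
$$

Condition on $\mathbf S$ and apply Proposition 1 to the enrolled units, with $K$ the corresponding submatrix of $4|\nu|C$. Its row sums tend to zero. By (5), $\log\Lambda=O(\nu^2\omega/q^2)\to0$ uniformly in $\mathbf S$. Thus $\mathrm E\,\mathcal E(t)\to1$.

*Step 2: the limit of $\zeta$.* By the Cauchy–Schwarz inequality and $\log\cosh w\le w^2/2$,

$$
\mathrm Ee^{2t\zeta}\le\bigl(\mathrm E\,\mathcal E(4t)\bigr)^{1/2}\bigl(\mathrm Ee^{8t^2\bar V/v}\bigr)^{1/2}.
$$

By (iii), this stays bounded for all $t$ in a neighbourhood of zero. Hence $\zeta$ is tight, and for such $t$ both $e^{t\zeta}$ and $\mathcal E(t)\le e^{t\zeta}$ are uniformly integrable.

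By (ii), $\log\mathcal E(t)=t\zeta-t^2/2+o_p(1)$. Step 1 now gives $\mathrm Ee^{t\zeta}\to e^{t^2/2}$ near zero. Therefore $\zeta\stackrel d\to\mathcal N(0,1)$.

*Step 3: the remainder.* By (4),

$$
\hat\tau-\Theta=\sqrt v\,\zeta+\sum_r(S_r-q)D_r .
$$

The variable $D_r$ does not depend on $S_r$, and it changes by at most $2C_{rs}$ with $S_s$. For $r\ne s$, conditioning on everything except $S_r$ and $S_s$ gives

$$
\bigl|\mathrm E[(S_r-q)(S_s-q)D_rD_s]\bigr|\le4q^2(1-q)^2C_{rs}C_{sr}.
$$

The remainder thus has second moment at most $\sum_r\mathrm ED_r^2+\operatorname{tr}(C^2)\le2\omega/q^2=o(v)$. Slutsky's theorem proves the claim for $\Theta$. Under A3, (8) gives $\operatorname{var}(\Theta)\le\omega=o(v)$, which proves it for $\theta$.

*Step 4: sufficiency of (3).* Condition (i) is immediate. Under A3, the column sums of $C$ are at most $d_{\mathcal A}\rho$, so $\|C\|^2\le d_{\mathcal A}\rho^2$. Also $|W_r|\le W_*:=2Bd_{\mathcal R}/(qN)$.

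Let $f(\mathbf x)$ be the norm of the vector $(x_rW_r(\mathbf x))_r$, and let $\mathbf e$ be a unit vector in its direction. Changing $x_s$ lowers $f$ by at most $2\sum_r|e_r|C_{rs}+2|e_s|W_*$. Hence, by (3),

$$
\sum_s\Bigl(f(\mathbf x)-\min_zf(\mathbf x^{s\to z})\Bigr)^2\le k_N:=4(\|C\|+W_*)^2=o(\mathrm E\hat V).
$$

For a function of independent variables, such a bound implies $\operatorname{var}(f)\le k_N$ and $\Pr\{f-\mathrm Ef>t\}\le e^{-t^2/(2k_N)}$ [1, Theorems 3.1 and 6.7]. Since $f(\mathbf X)^2=\hat V$ and $W_*^2=o(\mathrm E\hat V)$, conditions (ii) and (iii) follow. ∎

### A.5 Lower Bounds

*Proof of Theorem 3.* (a) Let $g=\lceil1/q\rceil$, so that $1\le gq<2$. Take $n$ row groups and $n$ column groups, each containing $g$ randomisation units. Join the row groups to the column groups by a simple $d$-regular bipartite graph. For each edge $ij$, create an analysis unit connected to all units of both groups. Then $N=nd$, $d_{\mathcal R}=d$ and $\omega=L^2/n$.

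Let $G_i$ and $G_j'$ be the sums of the states in the groups, and let $\chi_i,\chi_j'\in\{-1,0,1\}$ be their signs. For $\sigma\in\{-1,1\}^n$, consider the two models

$$
y^{(1)}_{ij}=\frac L{4g}\,\sigma_i\chi_i\chi_j',\qquad y^{(2)}_{ij}=\frac L{4g}\,\sigma_i|\chi_i|\chi_j' .
$$

Both satisfy A2 and A3. Draw $\sigma$ uniformly. Given $\mathbf X$, the vectors $(\sigma_i\chi_i)_i$ and $(\sigma_i|\chi_i|)_i$ have the same law. The observed data therefore have the same law under the two models.

Using $\theta=\mathrm E\hat\tau$ and symmetry, we find $\theta^{(1)}=0$ and $\theta^{(2)}=c\bar\sigma$, where

$$
\bar\sigma=\frac1n\sum_i\sigma_i,\qquad c=\frac L{2gq}\,\mathrm E|G_1|\,\Pr\{G_1\ne0\}.
$$

We have $\mathrm EG_1^2=gq$ and $\mathrm EG_1^4\le gq+3(gq)^2$. Hence

$$
\mathrm E|G_1|\ge\Pr\{G_1\ne0\}\ge\frac{(\mathrm EG_1^2)^2}{\mathrm EG_1^4}\ge\frac14,
$$

and $c\ge L/64$.

In the second model, averaging over $\sigma$ and $\mathbf X$, cross terms vanish. This gives $\mathrm E\bigl[S_r(\sum_{a\sim r}Y_a)^2\bigr]\le qd\,(L/4g)^2$ for each of the $2ng$ units $r$. Thus

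$$
\mathrm E\hat V\le\frac{L^2}{2gqN}\le\frac{\omega}{2d}.
$$

Call $\sigma$ *good* if $\mathrm E[\hat V\mid\sigma]\le10\omega/d$. By Markov's inequality, $\sigma$ is good with probability at least $0.95$.

Coverage in the first model and equality of the data laws imply that $0\in I$ with probability at least $1-\alpha$ in the second model too. So, in the second model, with probability at least $0.85$ the vector $\sigma$ is good and $I$ contains both $0$ and $c\bar\sigma$.

We have $\mathrm E\bar\sigma^2=1/n$ and $\mathrm E\bar\sigma^4\le3/n^2$, so Hölder's inequality gives $\mathrm E|\bar\sigma|\ge(3n)^{-1/2}$. By the Cauchy–Schwarz inequality,

$$
\mathrm E\bigl[|I|\,\mathbf 1\{\sigma\text{ good}\}\bigr]\ge\frac c{\sqrt n}\Bigl(\frac1{\sqrt3}-\sqrt{0.15}\Bigr)\ge\frac{\sqrt\omega}{400}.
$$

Some good $\sigma$ therefore has the required properties.

If $q=1$, then $g=1$ and $|\chi_i|=1$. The first model has degree two, the second is additive, and $\theta=GATE$ in both.

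(b) Let $H_a$ be the treated share of $\mathcal D(a)$. Compare the zero outcomes with $y_a=\eta_0(H_a-3/4)_+$. The latter satisfy A2 and A3, have $\eta\le\eta_0$, and have $GATE=\eta_0/4$.

The two models produce identical data unless some $H_a$ exceeds $3/4$. Since $\mathrm EH_a\le1/2$, Hoeffding's inequality bounds the probability of this event by $Ne^{-d/8}$. At the zero outcomes, $I$ therefore contains both $0$ and $\eta_0/4$ with probability at least $1-2\alpha-Ne^{-d/8}$. ∎
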